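# Universal Rates for Self-Verifying Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner is *self-verifying* if, given a target error $\varepsilon$, it decides by itself when to stop requesting labels and then meets the target with high probability. We determine the optimal distribution-dependent label cost of such learners for every measurable concept class. There are exactly five possibilities: constant, $\log(1/\varepsilon)$, $o(1/\varepsilon)$, $1/\varepsilon$, and arbitrarily large. Each is characterized by structures in the class. In particular, the familiar example of intervals is essentially the only reason for the optimal cost to be linear: a class with linear optimal cost contains a copy of the dyadic intervals on a Cantor set, up to exchanging the labels. The classification also holds under bounded label noise, with no extra logarithmic factors. With noise, active learning gains an unbounded advantage: there are classes for which it can stop after $o(1/\varepsilon)$ labels, while no function of $\varepsilon$ bounds the cost of stopping for passive learners.

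## 1 Introduction

In active learning, unlabeled examples are free and the learner pays for each label it requests. To turn fast learning into a saving, it must know when it can stop paying. This may be much harder than learning. An interval on the line can be learned at an exponential rate. But if every label seen so far is negative, the learner needs about $1/\varepsilon$ queries to exclude a positive interval of mass $\varepsilon$ (Balcan et al., 2010).

Hanneke, Karbasi, Moran and Velegkas (2024) classified the learning curves of noiseless active learners that are handed a budget of $n$ labels. The optimal rate is arbitrarily fast, $e^{-n}$, $o(1/n)$, or arbitrarily slow. These are *universal* rates: their constants depend on the unknown distribution. Hence they do not tell the user which budget suffices, and checking the output on a labeled test set costs $1/\varepsilon$ labels, which erases the gain.

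We ask which gains survive when the learner has to stop by itself. Write $N(\varepsilon,\mathrm P)$ for its expected number of queries. We require correctness without any distribution-dependent slack,

$$(\forall \mathrm P)(\forall\varepsilon)\quad \Pr[\mathrm{er}(\hat h)>\varepsilon]\le\delta,$$

and we measure the cost in the universal sense,

$$(\forall \mathrm P)(\exists C)\quad N(\varepsilon,\mathrm P)\le C\varphi(\varepsilon)\quad\text{for all small }\varepsilon .$$

We find the optimal $\varphi$ for every class, both without noise and with bounded noise.

### 1.1 Related Work

**Active Learning.** Most classical analyses apply to self-verifying learners. They include those based on the splitting index (Dasgupta, 2005), teaching sets (Hanneke, 2007; Wiener et al., 2015) and the disagreement coefficient (see Hanneke, 2014). For VC classes, Hanneke and Yang (2015) proved that the worst-case noiseless cost is $O(\log(1/\varepsilon))$ if the star number is finite and $\Omega(1/\varepsilon)$ otherwise. Wang and Dughmi (2026) show that this criterion changes when queries can be synthesized.

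Balcan et al. (2010) separated verification from learning. Hanneke (2012) showed that the *disagreement core* of the target determines when disagreement-based methods beat passive learning. Yang et al. (2011) obtained self-verification at cost $o(1/\varepsilon)$ when the target is drawn from a known prior. To our knowledge, the optimal universal cost of self-verification had not been classified.

**Universal Rates.** Bousquet et al. (2021) introduced the framework and settled the passive realizable case. Later work treats general binary queries (Hanneke et al., 2022), label queries (Hanneke et al., 2024) and agnostic learning (Hanneke and Moran, 2026). These results concern a given budget. Hanneke and Xu (2024) introduced star-eluder sequences to study empirical risk minimization, and these sequences mark one of our boundaries.

**Noisy Queries.** Repeating a query to remove noise goes back at least to Kääriäinen (2006). We simulate repetitions inside the cells of a fine partition, as Hanneke and Yang (2015) do. We also use the tournament and the backtracking walk of Feige et al. (1994).

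### 1.2 Formal Setting

**Learning Model.** The domain $\mathcal X$ is a Polish space. The class is $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $h:\Theta\times\mathcal X\to\{0,1\}$ is Borel. A labeled set is *consistent* if each of its finite subsets agrees with some concept.

Fix a noise bound $\beta\in[0,1/2)$ and a confidence parameter $\delta\in(0,1/4]$, both known to the learner. A distribution $\mathrm P$ on $\mathcal X\times\{0,1\}$ with marginal $\mu$ is *admissible* if there is a Borel *target* $f$ with

$$\Pr[Y\ne f(X)\mid X]\le\beta\qquad\text{and}\qquad\inf_{h\in\mathbb H}\mu(h\ne f)=0 .$$

For $\beta=0$ these are the realizable distributions. We write $\mathrm{er}(h)=\mu(h\ne f)$. The excess risk of $h$ lies between $(1-2\beta)\,\mathrm{er}(h)$ and $\mathrm{er}(h)$. The *true label* of $x$ is $f(x)$. An i.i.d. sequence with its true labels is almost surely consistent.

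A learner receives $\varepsilon\in(0,1/2)$ and reads an i.i.d. stream with hidden labels. It may query the label of any example it has read. It may be randomized, it is universally measurable, and it does not know $\mu$. A *passive* learner queries every example it reads.

**Definition 1.1 (Self-Verifying Learner).** A learner is *self-verifying* if, for every $\varepsilon$ and every admissible $\mathrm P$, it halts almost surely and its output satisfies $\Pr[\mathrm{er}(\hat h)>\varepsilon]\le\delta$.

**Definition 1.2 (Label Cost).** Let $\varphi$ be a positive function.

- $\mathbb H$ *admits cost* $O(\varphi)$, or $o(\varphi)$, if some self-verifying learner has $N(\varepsilon,\mathrm P)=O(\varphi(\varepsilon))$, respectively $o(\varphi(\varepsilon))$, as $\varepsilon\to0$, for every admissible $\mathrm P$.
- $\mathbb H$ *requires cost* $\varphi$ if every self-verifying learner has an admissible $\mathrm P$ with $\limsup_{\varepsilon\to0}N(\varepsilon,\mathrm P)/\varphi(\varepsilon)>0$.

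**Combinatorial Measures.** We use two trees from Bousquet et al. (2021). In an *infinite Littlestone tree*, each node carries a point and has one child for each label of that point. In an *infinite VCL tree*, a node of depth $k\ge0$ carries $k+1$ points and has one child for each labeling of them. In both trees, the labeled points along every path must be consistent.

A finite labeled set $B$ is a *star over* a labeled set $L$ if $L\cup B$ is consistent and stays consistent when any one label of $B$ is flipped.

**Definition 1.3 (Star-Eluder Sequence; Hanneke and Xu, 2024).** An *infinite star-eluder sequence* consists of labeled blocks $B_1,B_2,\dots$ with $|B_k|=k$, such that each $B_k$ is a star over $B_1\cup\dots\cup B_{k-1}$.

The remaining boundary needs a structure that is topological as well as combinatorial.

**Definition 1.4 (Cantor Star).** A *Cantor star* consists of a continuous injection $\psi:\{0,1\}^{\mathbb N}\to\mathcal X$, a label $b$, and a concept $h_w\in\mathbb H$ for each nonempty finite binary word $w$, such that

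$$h_w(\psi(z))=b\iff w\text{ is a prefix of }z .$$

A Cantor star yields an infinite star-eluder sequence: label infinitely many of its points $1-b$ and divide them into blocks. So does an infinite VCL tree: take the nodes along one path.

Finally, $\mathbb H$ is *universal Glivenko–Cantelli* (UGC) if, for every $\mu$, the empirical frequencies of the sets $\{h=1\}$ converge in probability to their $\mu$-measures, uniformly over $h\in\mathbb H$.

### 1.3 Main Results

**Theorem 1.5.** *For every class $\mathbb H$ and every $\beta\in[0,1/2)$, exactly one of the following holds.*

1. *$\mathbb H$ admits cost $O(1)$.*
2. *$\mathbb H$ admits cost $O(\log(1/\varepsilon))$ and requires cost $\log(1/\varepsilon)$.*
3. *$\mathbb H$ admits cost $o(1/\varepsilon)$ and requires every cost $\varphi=o(1/\varepsilon)$.*
4. *$\mathbb H$ admits cost $O(1/\varepsilon)$ and requires cost $1/\varepsilon$.*
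5. *$\mathbb H$ requires every cost $\varphi$.*

The case does not depend on $\beta$ or $\delta$.

**Theorem 1.6.** *The cases of Theorem 1.5 occur, respectively, when $\mathbb H$ has:*

1. *no infinite star-eluder sequence and no infinite Littlestone tree;*
2. *no infinite star-eluder sequence, but an infinite Littlestone tree;*
3. *an infinite star-eluder sequence, but no Cantor star and no infinite VCL tree;*
4. *a Cantor star, but no infinite VCL tree;*
5. *an infinite VCL tree.*

Noise does have two effects. It splits the last case, and it can make passive learning arbitrarily more expensive.

**Theorem 1.7.**

*(a) A self-verifying learner exists if and only if $\beta=0$ or $\mathbb H$ is UGC. It can then be chosen so that $N(\varepsilon,\mathrm P)$ is always finite.*

*(b) If $\beta>0$ and $\mathbb H$ has infinite VC dimension, then passive self-verifying learners require every cost $\varphi$.*

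### 1.4 Examples

**Constant cost.** Thresholds on $\mathbb N$ are in case 1. So are some classes with infinite star number. On $\{(k,j):1\le j\le k\}$, let $h_{k,j}$ equal $1$ exactly at $(k,j)$ and at the points with first coordinate below $k$. A single label $0$ leaves finitely many concepts, and a star labeled entirely by $1$ has at most two points. Thus the cost is constant on each distribution, although the worst-case cost is $\Omega(1/\varepsilon)$.

**Logarithmic cost.** Thresholds on $\mathbb R$ are in case 2.

**Sublinear cost.** There is no Cantor star on a countable domain. Nor is there one in a class of finite Littlestone dimension, since nested words give arbitrarily long chains of thresholds. Hence case 3 contains singletons on $\mathbb R$, lines in the plane, and the paths in a tree of growing degrees (Balcan et al., 2010).

**Linear cost.** Intervals have a Cantor star on the middle-thirds set. Placing this set on a circular arc gives one for halfspaces in dimension at least two. The minimal example is the class of *cylinders* $\{z:w\text{ is a prefix of }z\}$.

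**Arbitrarily large cost.** All classifiers on $\mathbb N$ form a UGC class in case 5. Finite unions of intervals are not UGC, so with noise they have no self-verifying learner.

### 1.5 Comparison to Budgeted and Passive Learning

The table compares our costs with the noiseless rates of Hanneke et al. (2024).

| Class | Error with budget $n$ | Self-verifying cost |
|---|---|---|
| Thresholds on $\mathbb N$ | arbitrarily fast | $O(1)$ |
| Singletons | arbitrarily fast | $o(1/\varepsilon)$ |
| Cylinders | arbitrarily fast | $1/\varepsilon$ |
| Thresholds on $\mathbb R$ | $e^{-n}$ | $\log(1/\varepsilon)$ |
| Intervals | $e^{-n}$ | $1/\varepsilon$ |
| Paths in a tree | $o(1/n)$ | $o(1/\varepsilon)$ |
| Halfplanes | $o(1/n)$ | $1/\varepsilon$ |

Verification either preserves the order of the budgeted rate or forces a cost at least arbitrarily close to $1/\varepsilon$.

Passive self-verifying learners need $\Omega(1/\varepsilon)$ labels whenever two concepts agree at some $x$ and disagree at some $x'$. Even under a point mass at $x$, they must exclude a mass of $2\varepsilon$ at $x'$. With noise the gap can be far larger. Take disjoint finite sets of growing sizes, and let $\mathbb H$ consist of all subsets of any one of them. This class is in case 3, yet Theorem 1.7(b) applies to it.

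### 1.6 Technical Challenges

The main difficulty is the boundary between $o(1/\varepsilon)$ and $1/\varepsilon$. The usual disagreement region does not locate it. For singletons on $\mathbb R$ this region can have full measure forever, yet the cost is sublinear. We instead use the disagreement region of a finite net built from unlabeled data.

A large region for the net still need not make verification hard, because a rare point may refute many rival concepts at once. We therefore pass to a new, possibly singular, distribution on which the rivals have disjoint error sets at every scale. This produces the Cantor star.

Noise poses a second difficulty. Repeating each of $m$ queries $\log m$ times would erase the boundary. We first denoise the few points on which the remaining labelings are substantially divided. After that, any error of the majority labeling shrinks the set of labelings by a factor $\sqrt m$. Only a constant number of searches for an error are then needed, and each has linear cost.

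## 2 From Labeling to Learning

The published results we use are stated as Facts A.1–A.3 in Appendix A. Implicit constants may depend on $\beta$ and $\delta$.

A class with no infinite VCL tree is UGC. Otherwise Fact A.2 would give an infinite set all of whose finite subsets are shattered, and hence an infinite VCL tree.

For finite $G\subseteq\mathbb H$, two points lie in the same *cell* if no member of $G$ separates them. To *probe* a point, read fresh examples until one falls in its cell, and query that example. A probe costs one label. Let $\kappa=(1-2\beta)/4$. The next two lemmas are proved in Appendix B.

**Lemma 2.1.** *Let $\mathbb H$ be UGC. Given $m$ and $\eta$, one can construct a finite $G\subseteq\mathbb H$ from finitely many unlabeled examples with the following property. For every admissible $\mathrm P$, with probability at least $1-\eta$, a fresh sample $X_1,\dots,X_m$ is clean, meaning that:*

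- *some member of $G$ agrees with $f$ on the whole sample;*
- *for each $j$, a probe of $X_j$ returns $f(X_j)$ with probability at least $1/2+\kappa$.*

*Probes of sample points terminate almost surely and are independent given $G$ and the sample.*

On a clean sample, the majority of $O(\log(1/\eta))$ probes gives a true label with error probability at most $\eta$. We call this procedure **Decide**.

**Lemma 2.2 (after Feige et al., 1994).** *Let $T$ be part of a clean sample and let $\sigma$ be a labeling of $T$. There is a procedure **Search** that uses $O(|T|\log(1/\eta))$ probes and, with probability at least $1-\eta$, returns a point of $T$ where $\sigma$ is wrong or correctly reports that there is none.*

A *labeler* takes integers $i\ge1$ and $m\ge2^{i+4}$. Put $\eta_i=\delta2^{-i-1}$. The labeler draws a sample of size $m$, using Lemma 2.1 with $\eta=\eta_i/m$, and then either returns a labeling or gives up.

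- It is *sound* if, for every admissible $\mathrm P$, it returns a wrong labeling with probability at most $\eta_i$.
- It is *complete* if, for every admissible $\mathrm P$, the probability that it returns the true labeling tends to $1$ as $i\to\infty$, uniformly in $m$.

**Proposition 2.3.** *Suppose $\mathbb H$ has no infinite VCL tree and has a sound and complete labeler that uses $O(i^2K(m))$ probes in expectation, where $K$ may depend on $\mathrm P$. If $K(m)$ is $O(1)$, $O(\log m)$, $o(m)$ or $O(m)$, then $\mathbb H$ admits cost $O(1)$, $O(\log(1/\varepsilon))$, $o(1/\varepsilon)$ or $O(1/\varepsilon)$, respectively.*

*Proof.* Run rounds $i=1,2,\dots$ on fresh data. In round $i$, let $n_i=\lceil2^{i+4}/(\delta\varepsilon)\rceil$ and call the labeler with $m=2n_i$. If it returns a labeling, train the passive learner of Fact A.1(b) on the first half. Halt with the resulting classifier if it disagrees with at most an $\varepsilon/2$ fraction of the labels in the second half.

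By Chernoff's bound, a classifier with error above $\varepsilon$ passes a correctly labeled test with probability at most $e^{-\varepsilon n_i/8}\le\eta_i$. The probability of a bad output is therefore at most $\sum_i2\eta_i=\delta$.

With true labels, Markov's inequality bounds the probability of failing the test by $2C/(\varepsilon n_i)=O(2^{-i})$. By completeness, there is $i_0$, independent of $\varepsilon$, such that each round $i\ge i_0$ halts with probability at least $3/4$. Thus

$$N(\varepsilon,\mathrm P)\le C_{\mathrm P}\sum_{i\ge1}4^{-i}\,i^2K(2n_i).$$

Since $n_i=\Theta(2^i/\varepsilon)$, all four claims follow. $\square$

## 3 Constant Cost

A *teaching set* for a labeling $\sigma$ of a sample is a subset $T$ of the sample such that every concept that agrees with $\sigma$ on $T$ agrees with $\sigma$ on the whole sample. If $\sigma$ is wrong anywhere, it is wrong on $T$, because the true labeling is consistent.

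**Lemma 3.1.** *Suppose $\mathbb H$ has no infinite star-eluder sequence. For every consistent infinite labeled sequence there is $s<\infty$ such that each prefix has a teaching set of size at most $s$.*

*Proof.* There are $t$ and $k$ such that no $k$ terms form a star over the first $t$ terms. Otherwise we could successively choose a star $B_k$ of size $k$ over a prefix containing $B_1,\dots,B_{k-1}$.

Given a longer prefix, complete the first $t$ terms to a teaching set by adding an inclusion-minimal set $B$. For each $x\in B$, minimality gives a concept that is correct on the first $t$ terms and on $B\setminus\{x\}$, but wrong somewhere in the prefix. It must be wrong at $x$. So $B$ is a star over the first $t$ terms, and $|B|<k$. Take $s=t+k$. $\square$

To *test* a labeling $\sigma$, a labeler looks for a teaching set of size at most $i$ and runs Search on it with error $\eta_i/2$. It returns $\sigma$ if Search reports no wrong point. In all other cases it gives up. The test costs $O(i^2)$ probes, and any labeler that ends with it is sound.

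**Theorem 3.2.** *If $\mathbb H$ has no infinite star-eluder sequence and no infinite Littlestone tree, it admits cost $O(1)$.*

*Proof.* Decide the first $i$ labels, each with error $\eta_i/i$. Train the learner of Fact A.1(a) on them, use its predictions on the other points, and test the resulting labeling. This takes $O(i^2)$ probes.

As $i\to\infty$, with probability tending to one the classifier has zero error and the bound $s$ of Lemma 3.1 is at most $i$. Both statements hold uniformly in $m$, so the labeler is complete. Apply Proposition 2.3. $\square$

**Theorem 3.3.** *If $\mathbb H$ has an infinite Littlestone tree, it requires cost $\log(1/\varepsilon)$.*

*Proof.* We count transcripts. Let $\mu$ give mass $2^{-2j-1}$ to each node of depth $j$. For a branch $y$, compactness gives a consistent labeling of all the nodes that follows $y$. Let $f_y$ be the lexicographically first one; it is Borel in $y$. The noiseless distribution $\mathrm P_y$ with marginal $\mu$ and target $f_y$ is admissible.

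Put $\varepsilon_j=4^{-j}/2$. Branches that differ in their first $j$ steps have targets at distance at least $4\varepsilon_j$. Fix the unlabeled stream and the learner's coins. Runs with at most $j/2$ queries produce at most $2^{j/2}$ outputs, and each output is accurate for at most one choice of the first $j$ steps. For uniformly random $y$, the probability of an accurate run with at most $j/2$ queries is therefore at most $2^{-j/2}$.

If $N(\varepsilon_j,\mathrm P_y)\le j/8$, this event has conditional probability at least $3/4-\delta\ge1/2$. Such $y$ have measure at most $2\cdot2^{-j/2}$. By Borel–Cantelli, almost every $y$ has $N(\varepsilon_j,\mathrm P_y)>j/8$ for all large $j$. $\square$

## 4 Logarithmic Cost

### 4.1 The Algorithm

**Theorem 4.1.** *If $\mathbb H$ has no infinite star-eluder sequence, it admits cost $O(\log(1/\varepsilon))$.*

*Proof.* Consider the decision tree of the algorithm of Cohn et al. (1994). It scans the sample, fills in each label that is forced by consistency with the earlier ones, and branches at every other point. Each node is a consistent labeling of a prefix, and each leaf labels the whole sample. Attach to each leaf an infinite chain of copies of it. Call a node *true* if all its labels are true. Let $\ell$ be the depth of the true leaf.

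*The true leaf is shallow.* A point whose label is not forced by the other points of a prefix belongs to every teaching set of that prefix. By exchangeability, the probability that the first $j$ points have a teaching set of size at most $s$ and that $X_j$ is not forced is at most $s/j$. Let $E_s$ be the event that every true prefix has such a teaching set. Then

$$\mathbb E[\ell\,\mathbf 1_{E_s}]\le s(1+\ln m).$$

By Lemma 3.1, $\Pr[E_s]\to1$ as $s\to\infty$, uniformly in $m$. Markov's inequality now shows that $E_i\cap\{\ell\le i\ln m\}$ has probability tending to one as $i\to\infty$, uniformly in $m$.

*The walk.* Start at the root and take $L=\lceil2i\ln m\rceil$ steps. At each step, look for a teaching set of size at most $i$ for the current prefix labeling, and run Search on it with error $1/20$.

- If there is no such set, or Search returns a point, move to the parent. At the root, stay put.
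- Otherwise move to a child, using Decide with error $1/20$ if there are two.

If the final node labels the whole sample, test it. Otherwise give up. This labeler is sound and uses $O(i^2\log m)$ probes.

Suppose the sample is clean and $E_i\cap\{\ell\le i\ln m\}$ holds. Define the *progress* of a node as the depth of the last true node on its path from the root, minus the number of false nodes on that path. If the subroutines answer correctly, a step from a true node goes to its true child, and a step from a false node goes up. So, given the past, progress rises by one with probability at least $0.9$. It never falls by more than one.

By Azuma's inequality, the final progress is at least $L/2\ge\ell$ with probability $1-e^{-\Omega(L)}$. The walk then ends on the true leaf or its chain. Hence the labeler is complete, and Proposition 2.3 applies. $\square$

### 4.2 More than Logarithmic Is Nearly Linear

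The first lemma says that rivals with disjoint error sets must be excluded one by one. We write $f\oplus\mathbf 1_B$ for $f$ with its values flipped on $B$.

**Lemma 4.2.** *Let $\mathrm P$ be noiseless and admissible, and let $B_1,\dots,B_k$ be disjoint sets of mass at least $3\varepsilon$. Let $u\in\mathbb N$ and $v=\lceil100(u^2+k/\varepsilon^2)\rceil$. Suppose each $f_j=f\oplus\mathbf 1_{B_j}$ is consistent on $\mu^v$-almost every tuple. Then the probability $p$ that a self-verifying learner halts having read at most $u$ points and made fewer than $k/4$ queries is at most $2/3$.*

In particular, if the hypothesis holds for all $v$, the learner makes at least $k/4$ queries with probability at least $1/3$.

*Proof.* Let $\nu$ be the empirical distribution of $v$ independent draws from $\mu$, and put $f_0=f$. Almost surely, $\nu$ labeled by any $f_j$ is admissible. Draw a stream from $\nu$, and let *run $j$* be the learner's run with answers from $f_j$. All runs use the same stream and coins.

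Except with probability $u^2/v\le0.01$, the first $u$ draws use distinct indices, in which case they are distributed as an i.i.d. sample from $\mu$. By Chebyshev's inequality, all $\nu(B_j)$ exceed $2\varepsilon$ except with probability $0.01$. So with probability at least $p-\delta-0.02$, run $0$ makes fewer than $k/4$ queries, its output is accurate under $\nu$, and all $\nu(B_j)>2\varepsilon$.

On this event, at least $3/4$ of the sets $B_j$ contain no queried point. For each of them, run $j$ equals run $0$ and its output is inaccurate for $f_j$. Averaging over $j$ gives $\delta\ge\frac34(p-\delta-0.02)$. Thus $p\le7/12+0.02<2/3$. $\square$

The second lemma combines hard instances into one distribution.

**Lemma 4.3.** *Fix a learner, a function $\varphi$, and a nonempty family $\mathcal P$ of finitely supported admissible distributions. Suppose that for every $\mathrm P\in\mathcal P$ and $p\in(0,1)$ there are $\varepsilon\le p$ and $\mathrm P'=(1-p)\mathrm P+p\mathrm Q\in\mathcal P$, with $\mathrm Q$ supported on new points, such that the learner makes at least $4\varphi(\varepsilon)$ queries under $\mathrm P'$ with probability at least $1/3$. Then some admissible distribution has $N(\varepsilon,\cdot)\ge\varphi(\varepsilon)$ for arbitrarily small $\varepsilon$.*

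*Proof.* Apply the hypothesis repeatedly, with weights $p_i$, to get $\mathrm P_i$ and $\varepsilon_i$. After step $i$, choose $u_i$ so that, with probability at least $0.3$, the required queries are made among the first $u_i$ points before any further point is read. Then take $p_{i+1}\le\min\{p_i/2,\,1/(40u_i)\}$.

The $\mathrm P_i$ converge in total variation to some $\mathrm P_\infty$. Each point keeps its true label and its noise rate, and the true labels are consistent, so $\mathrm P_\infty$ is admissible. Its distance from $\mathrm P_i$ is at most $1/(20u_i)$. The event above thus has probability at least $1/4$ under $\mathrm P_\infty$. $\square$

**Theorem 4.4.** *If $\mathbb H$ has an infinite star-eluder sequence, it requires every cost $\varphi=o(1/\varepsilon)$.*

*Proof.* Let $\mathcal P$ consist of the noiseless distributions on finitely many labeled blocks. Given $\mathrm P$ and $p$, let $\mathrm Q$ be uniform on a later block of size $k$, and put $\varepsilon=p/(3k)$. Lemma 4.2 applies to the $k$ singletons of this block, for every $v$. For large $k$ we have $k/4\ge4\varphi(\varepsilon)$. Apply Lemma 4.3. $\square$

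## 5 Sublinear and Linear Cost

### 5.1 Finding a Cantor Star

**Lemma 5.1.** *Suppose $\mathbb H$ has no Cantor star. For every admissible $\mathrm P$ and $\gamma>0$ there are $r>0$ and a Borel set $D$ with $\mu(D)\le\gamma$ such that*

$$\mu(\{h\ne f\}\setminus D)=0\quad\text{for every }h\in\mathbb H\text{ with }\mathrm{er}(h)\le r .$$

*Proof.* Write $E_h=\{h\ne f\}$. Among countable unions of sets $E_h$ with $\mathrm{er}(h)\le1/n$, let $D_n$ have maximal measure. Up to null sets, $D_n$ contains every such $E_h$ and contains $D_{n+1}$. It suffices to prove that $\mu(D_n)\to0$.

Suppose not. Choose a Borel set $K_\emptyset\subseteq\bigcap_nD_n$ of positive measure on which $f$ is constant, say $f=1-b$. It has the following property:

$$\text{every }F\subseteq K_\emptyset\text{ of positive measure has }\mu(F\cap E_h)>0\text{ for concepts }h\text{ of arbitrarily small error.}\tag{1}$$

For nonempty words $w$ we construct concepts $h_w$ and compact sets $K_w$ of positive measure and diameter at most $2^{-|w|}$. Each $K_w$ will lie in the set of its parent word and satisfy

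$$K_w\subseteq E_{h_w},\qquad K_w\cap E_{h_{w'}}=\emptyset\quad\text{for all }w'\ne w\text{ with }|w'|=|w|.\tag{2}$$

Suppose level $j$ is complete. Give each word $a$ of length $j$ a *reserve* $F_a=K_a$. Process the words $w$ of length $j+1$ one at a time, as follows.

1. Let $a$ be the parent of $w$. By (1), choose $h_w$ with $\mu(F_a\cap E_{h_w})>0$ and with error smaller than the measure of every current reserve and every set already assigned at this level.
2. Assign the set $F_a\cap E_{h_w}$ to $w$.
3. Remove $E_{h_w}$ from all reserves and from the sets assigned earlier at this level.

All these sets keep positive measure. At the end the assigned sets satisfy (2): earlier error sets were removed from the reserves, and later ones were removed in step 3. By separability and inner regularity, each assigned set contains a suitable compact set $K_w$.

By (2), the sets at each level are disjoint. For $z\in\{0,1\}^{\mathbb N}$, let $\psi(z)$ be the unique point lying in $K_w$ for all prefixes $w$ of $z$. Then $\psi$ is continuous and injective, and $h_w(\psi(z))=b$ exactly when $w$ is a prefix of $z$. This is a Cantor star, a contradiction. $\square$

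For a countable class, the lemma says that the disagreement core of every admissible distribution is null. The converse also holds, since the distribution in Theorem 5.3 below has a core of full measure.

### 5.2 The Algorithm

**Theorem 5.2.** *If $\mathbb H$ has no infinite VCL tree, it admits cost $O(1/\varepsilon)$. If it also has no Cantor star, it admits cost $o(1/\varepsilon)$.*

*Proof.* One labeler gives both statements. Let $G$ be the net of Lemma 2.1 and let $t=\lceil\sqrt m\rceil\ge i$.

1. Decide the first $t$ labels. Let $G'$ consist of the members of $G$ that agree with them. Give up if $G'$ is empty.
2. Let $R$ be the set of sample indices on which $G'$ is not unanimous. Label all other points as $G'$ does.
3. Use the first $i$ labeled points to compute the map of Fact A.1(c). Let $V$ consist of the labelings of $R$ in which no tuple of distinct indices receives its forbidden pattern.
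4. Repeat the following, giving up if $V$ becomes empty.
   - (a) If at some index each label is used by at least an $m^{-1/2}$ fraction of $V$, Decide that label and restrict $V$ accordingly.
   - (b) Otherwise let $\sigma$ be the majority labeling of $V$, and run Search on $R$. If it reports no wrong point, return $\sigma$ together with the labels from step 2. If it returns a point, keep only the members of $V$ that differ from $\sigma$ there.

*Cost.* The family $V$ has VC dimension at most $i$, so Sauer's lemma gives $|V|\le(m+1)^i\le m^{2i}$. Step 4(a) multiplies $|V|$ by at most $1-m^{-1/2}$ and leaves it nonempty, so it occurs at most $2i\sqrt m\ln m$ times. Each point returned in step 4(b) multiplies $|V|$ by less than $m^{-1/2}$, so there are at most $4i$ searches. These counts hold whether or not the answers are correct.

Run each Decide with error $\eta_i/m^3$ and each Search with error $\eta_i/(8i)$. There are at most $m^2$ calls to Decide, and the total number of probes is

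$$O\big(i^2(|R|+m^{3/4})\big).$$

*Correctness.* With probability at least $1-2\eta_i/m-\eta_i/2\ge1-\eta_i$, the sample is clean and no subroutine errs. Then $G'$ contains a concept that is correct on the whole sample, so the labels outside $R$ are true. A returned $\sigma$ is true as well. This proves soundness.

If, in addition, the forbidden-pattern map is valid, the true labeling of $R$ almost surely starts in $V$ and is never removed. Here we use that $R$ contains none of the first $i$ indices. The labeler then returns the true labeling. Validity has probability tending to one as $i\to\infty$, which proves completeness. Since $|R|\le m$, Proposition 2.3 gives cost $O(1/\varepsilon)$.

*The sublinear bound.* Suppose there is no Cantor star. Fix $\gamma>0$ and take $r,D$ from Lemma 5.1. Apply Facts A.2 and A.3 to the sets $\{h\ne f\}$. With probability tending to one as $m\to\infty$, every concept that agrees with the first $t$ true labels has error at most $r$. Step 1 finds these labels with probability at least $1-2/m$.

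The net $G$ is finite and independent of the sample. So almost surely its members with error at most $r$ agree with $f$ on all sample points outside $D$. It follows that

$$\mathbb E|R|\le\gamma m+o(m),$$

uniformly in $i$. As $\gamma$ is arbitrary, Proposition 2.3 applies with $K(m)=o(m)$. $\square$

### 5.3 Lower Bounds

**Theorem 5.3.** *If $\mathbb H$ has a Cantor star, there is a single noiseless admissible $\mathrm P$ such that every self-verifying learner has $N(\varepsilon,\mathrm P)\ge1/(72\varepsilon)$ for all $\varepsilon\le1/6$.*

*Proof.* Let $\mu$ be the image under $\psi$ of the fair-coin measure, and let $f\equiv1-b$. This is admissible because $\mathrm{er}(h_w)=2^{-|w|}$. Choose $k=2^j$ with $1/(6\varepsilon)<k\le1/(3\varepsilon)$. Lemma 4.2 applies to the images of the $k$ cylinders of depth $j$, whose flips are the concepts $h_w$. Hence $N(\varepsilon,\mathrm P)\ge k/12$. $\square$

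Hanneke et al. (2024) fix the number of unlabeled examples in advance, whereas our net is built by reading until a stopping condition holds. The next result shows that no bound fixed in advance can give sublinear cost in general.

**Proposition 5.4.** *There is a class in case 3 with the following property. For every function $u:(0,1/2)\to\mathbb N$ there are a noiseless admissible $\mathrm P$ and $\varepsilon_j\to0$ such that every self-verifying learner, with probability at least $1/3$, reads more than $u(\varepsilon_j)$ points or makes at least $1/(12\varepsilon_j)$ queries.*

*Proof.* On $\{0,1\}^{\mathbb N}$, take the indicators of the finite sets $F$ whose elements share their first $|F|$ bits. Two distinct positive points bound $|F|$, so there is no infinite VCL tree. There is no Cantor star, because the concepts have finite support. The singletons give an infinite star-eluder sequence.

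Let $k=2^j$ and $\varepsilon_j=1/(3k)$, and let $v_j$ be the corresponding $v$ in Lemma 4.2. Choose positions $L_1<L_2<\cdots$ with $L_{j+1}>v_j$. Under $\mu$, let the bits in these positions be fair coins and let all other bits be zero. Take $f\equiv0$.

The first $j$ coins divide the support into $k$ sets of mass $3\varepsilon_j$. Any collection of at most $v_j$ points within one of these sets is a concept. So Lemma 4.2 applies. $\square$

## 6 Arbitrarily Large Cost

**Theorem 6.1.** *If $\mathbb H$ has an infinite VCL tree, it requires every cost $\varphi$.*

*Proof.* Let $\mathcal P$ consist of the noiseless distributions on the labeled points of a finite path from the root. Given $\mathrm P$ and $p$, put $\varepsilon=p/8$ and $n=\lceil4\varphi(\varepsilon)\rceil$. Extend the path to a node with $k$ points, where $2^ne^{-k/4}\le1/4$. For $\sigma\in\{0,1\}^k$, let $\mathrm Q_\sigma$ be uniform on these points with labels $\sigma$.

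The distributions $(1-p)\mathrm P+p\mathrm Q_\sigma$ share a marginal. Fix the stream and the coins. Runs with at most $n$ queries have at most $2^n$ outputs. An accurate output agrees with $\sigma$ on at least $7k/8$ points. For a fixed output and uniform $\sigma$, this has probability at most $e^{-k/4}$ by Hoeffding's inequality.

So for some $\sigma$, an accurate run with at most $n$ queries has probability at most $1/4$. The learner then makes more than $n$ queries with probability at least $1/2$. Apply Lemma 4.3. $\square$

*Proof of Theorems 1.5 and 1.6.* By the implications noted after Definition 1.4, the five structural conditions are exhaustive and mutually exclusive. The upper bounds are Theorems 3.2, 4.1 and 5.2. The lower bounds are Theorems 3.3, 4.4, 5.3 and 6.1. They use only noiseless distributions, so they hold for every $\beta$. The five statements about cost are mutually exclusive as well. $\square$

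For Theorem 1.7 we use the fact that, without repeated observations, noise looks like a complicated noiseless target. This idea also underlies lower bounds for estimating the Bayes error (Antos et al., 1999).

**Lemma 6.2.** *Let $\beta>0$, and let $\mathrm P$ be admissible with finite support. Suppose $k\ge40/\beta$ of its points each have mass $p/k$ and noise rate $\beta$, and that they are shattered by the concepts that agree with $f$ on the rest of the support. If $\varepsilon<\beta p/4$, then with probability at least $0.4$ a self-verifying learner queries two examples located at the same one of these points.*

*Proof.* Form $\mathrm P'$ by flipping the true label of each of the $k$ points independently with probability $\beta$, and then removing the noise at these points. It is admissible. Couple the runs under $\mathrm P$ and $\mathrm P'$ by using each flip as the noise of the first query at that point. The runs coincide unless there is a repeat.

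By Chebyshev's inequality, the two targets are at distance at least $\beta p/2>2\varepsilon$ with probability at least $0.9$. No output is then accurate for both. So the probability of no repeat is at most $2\delta+0.1\le0.6$. $\square$

*Proof of Theorem 1.7.* (a) For existence, run the rounds of Proposition 2.3 with the learner of Fact A.1(d). Obtain all labels directly if $\beta=0$, and by Decide if $\mathbb H$ is UGC. For fixed $\varepsilon$ and $\mathrm P$, round $i$ costs $O(i2^i)$ and halts with probability tending to one. So the expected cost is finite.

Now let $\beta>0$ and suppose $\mathbb H$ is not UGC. Fact A.2 gives an atomless $\mu$ whose finite samples are almost surely shattered. Take any target in $\mathbb H$ and noise rate $\beta$. For some $u$, a self-verifying learner reads at most $u$ points with probability at least $0.9$.

Replace $\mu$ by the uniform distribution on $k$ random draws from it. Averaged over these draws, with probability at least $0.9-u^2/k$ the learner halts without seeing any point twice. For large $k$, this contradicts Lemma 6.2 with $p=1$ and $\varepsilon=\beta/5$.

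(b) Let $\mathcal P$ consist of the finitely supported admissible distributions for which the concepts agreeing with the target on the support have infinite VC dimension. A finite union of VC classes is a VC class, so $\mathcal P$ contains a point mass.

Given $\mathrm P\in\mathcal P$ and $p$, put $\varepsilon=\beta p/5$ and $n=\lceil4\varphi(\varepsilon)\rceil$. Choose $k\ge\max\{40/\beta,\,20n^2\}$ points shattered by those concepts. By the same fact about unions, some labeling of these points leaves infinite VC dimension. Let $\mathrm Q$ be uniform on them, with that target and noise rate $\beta$.

The first $n$ examples repeat one of the new points with probability at most $n^2/k\le0.05$. By Lemma 6.2, a passive learner uses more than $n$ labels with probability at least $0.35$. Apply Lemma 4.3. $\square$

## 7 Conclusion

Self-verifying active learning has five optimal universal costs, and bounded noise does not move the boundaries between them. Our learners are information-theoretic: we do not bound their running time or their use of unlabeled data. We leave open the classification when the marginal is known, and when the learner must certify excess risk under arbitrary noise.

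## A Useful Tools

**Fact A.1.** There are universally measurable procedures that receive $n$ i.i.d. labeled examples and satisfy the following for every realizable distribution.

- (a) If $\mathbb H$ has no infinite Littlestone tree, one outputs a classifier $g_n$ with $\Pr[\mathrm{er}(g_n)>0]\to0$.
- (b) If $\mathbb H$ has no infinite VCL tree, one outputs $g_n$ with $\mathbb E\,\mathrm{er}(g_n)\le C/n$, where $C$ depends on the distribution.
- (c) If $\mathbb H$ has no infinite VCL tree, one outputs $\tau\le n+1$ and a map assigning a *forbidden pattern* in $\{0,1\}^\tau$ to each tuple in $\mathcal X^\tau$. With probability tending to one the map is *valid*: the true labeling of a fresh i.i.d. tuple almost surely differs from its forbidden pattern.
- (d) For every $\mathbb H$, one outputs $g_n$ with $\mathbb E\,\mathrm{er}(g_n)\to0$.

Parts (a)–(c) are from Sections 4 and 5 of Bousquet et al. (2021); part (c) is their Lemma 5.7. Part (d) follows from Hanneke et al. (2021).

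**Fact A.2 (Vapnik and Chervonenkis, 1971; Talagrand, 1987).** Let $\Pi_v$ be the number of labelings that $\mathbb H$ induces on $v$ independent draws from $\mu$. If $\mathbb H$ is Glivenko–Cantelli for $\mu$, then $(\ln\Pi_v)/v\to0$ in probability. If it is not, there is a set $A$ of positive measure on which $\mu$ is atomless and such that, for every $k$, almost every $k$-tuple from $A$ is shattered.

The set of shattered tuples is analytic in our setting, so no outer measures are needed.

**Fact A.3 (Bartlett and Mendelson, 2002; Massart, 2000).** Let $\mathcal G$ be a Borel-parameterized family of sets. Let $\nu$ be the empirical distribution of $v$ independent draws from $\mu$, and let $M$ be the number of traces of $\mathcal G$ on them. For $s>0$, with probability at least $1-2e^{-2vs^2}$,

$$\sup_{A\in\mathcal G}|\nu(A)-\mu(A)|\le2\sqrt{\frac{2\ln(2M)}v}+3s .$$

This is the empirical Rademacher bound combined with the finite class lemma.

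## B Omitted Details from Section 2

*Proof of Lemma 2.1.* Put $\alpha=\eta/(1+m+m/\kappa)$ and $s_v=\sqrt{\ln(4v^2/\alpha)/(2v)}$. Read unlabeled points until their number $v$ satisfies

$$2\sqrt{2\ln(2\Pi_v^2)/v}+3s_v\le\alpha .$$

This happens almost surely by Fact A.2. Let $G$ contain one concept for each labeling induced on these points. The Jankov–von Neumann theorem makes this choice universally measurable.

The sets $\{h\ne h'\}$ have at most $\Pi_v^2$ traces. By Fact A.3 and a union bound over $v$, with probability at least $1-\alpha$ every concept is within $\mu$-distance $\alpha$ of $G$. Since $G$ is finite and $f$ is a limit of concepts, some $g\in G$ then has $\mathrm{er}(g)\le\alpha$.

Call $x$ *bad* if $g(x)\ne f(x)$, or if $\{g\ne f\}$ occupies more than a $\kappa$ fraction of the cell of $x$. Bad points have mass at most $\alpha+\alpha/\kappa$. So, with total failure probability at most $\eta$, such a $g$ exists and the fresh sample has no bad point.

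As $g$ is constant on cells, a probe of a point $x$ that is not bad differs from $f(x)$ with probability at most $\kappa+\beta=1/2-\kappa$. Finally, there are finitely many cells, so each sample point almost surely lies in a cell of positive measure. Its probes therefore terminate, and they are independent because they use fresh examples. $\square$

*Proof of Lemma 2.2.* If $T$ is empty, report that there is no wrong point. Otherwise pad $T$ with repetitions to a power of two and hold a knockout tournament. In a match at level $l\ge1$, Decide the label of the first contestant with error $\eta2^{-l-1}$. Advance it if the result differs from $\sigma$, and otherwise advance the second contestant. Finally, Decide the winner's label with error $\eta/2$, and return the winner exactly when the result differs from $\sigma$.

The number of probes is

$$\sum_{l\ge1}O\big(|T|\,2^{-l}(l+\log(1/\eta))\big)+O(\log(1/\eta))=O(|T|\log(1/\eta)).$$

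If $\sigma$ is wrong somewhere, fix such a leaf. With probability at least $1-\eta/2$, all decisions on its path are correct, and then a wrongly labeled point wins every match on that path. Whether or not such a point exists, the final decision errs with probability at most $\eta/2$. $\square$
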